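# On the Cancellation of Label Noise by Large Learning Rates in Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that large learning rates can change which objective a convex learning algorithm minimizes, and thereby which problems it can learn. We run mini-batch stochastic gradient descent on the ordinary cross-entropy, with a kernel whose mean embedding dominates its spectrum, and alternate bursts of large steps with stretches of small ones. If the bursts carry a fraction $q$ of the sum of the steps, the algorithm minimizes the cross-entropy corrected for label noise of rate $q$. Consequently, a periodic schedule fixed in advance learns large-margin classifiers under random classification noise in polynomial time. This circumvents the Long–Servedio barrier for convex surrogates without modifying the loss. Large steps are necessary: with the same loss, kernel and data, stable schedules can have error close to $1/2$ however they are stopped, and for wide Gaussian kernels small steps can require exponentially many iterations.

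## 1. Introduction

In convex optimization, the learning rate decides how quickly the objective is minimized. In deep learning, it also appears to decide what is learned. Beugnot, Mairal and Rudi (2022) showed that part of this effect is present in kernel methods. For a quadratic loss, a rate just below the divergence threshold makes the iterates oscillate along the top eigenvector. At a given training loss, this can give a smaller error in Hilbert norm, which they use as a proxy for the classification error.

That advantage is temporary, since large and small rates converge to the same estimator. We address the question behind it: can large rates solve a classification problem that small rates do not solve, even with the best stopping time?

We consider $K$ classes with one-hot labels $y\in\mathbb R^K$. Let $k$ be a kernel with $k(x,x)\le1$, separable RKHS $\mathcal H$ and feature map $\phi$. For $h\in\mathcal H^K$, the cross-entropy is
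$$
F(h)=E\big[\operatorname{lse}(h(x))-y\cdot h(x)\big],\qquad \operatorname{lse}(z)=\log\sum_i e^{z_i}.
$$
Write $\sigma=\nabla\operatorname{lse}$ for the softmax. Stochastic gradient descent (SGD) starts from $h_0=0$, draws $m$ fresh examples at each step, and sets
$$
h_{t+1}=h_t-\eta_tG_t,\qquad G_t=\frac1m\sum_{l=1}^m\big(\sigma(h_t(x_l))-y_l\big)\otimes\phi(x_l).\tag{1}
$$
The function $F$ is convex and $\frac12$-smooth, so the classical stability range is $\eta_t<4$. We call rates $\eta_t\le2$ *small*.

Our results concern kernels for which $Ek(x,x')$, over independent inputs, is bounded below, while $\operatorname{Var}f(x)\le\lambda\|f\|^2$ on $\mathcal H$ for a small $\lambda$.

**Example 1 (Kernels with a dominant mean).** For the Gaussian kernel $\exp(-|x-x'|^2/2s^2)$, every $f\in\mathcal H$ is $\|f\|/s$-Lipschitz. If $|x|\le2$, we may therefore take $\lambda=4/s^2$. If the inputs satisfy a dimension-free Poincaré inequality in $\mathbb R^d$, the usual bandwidth $s^2=d$ gives $\lambda=O(1/d)$. Finally, any kernel with $k_0(x,x)\le1$ acquires the property when given a strong intercept:
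$$
k=1-\lambda+\lambda k_0.\tag{2}
$$
Functions in the RKHS of $k_0$ then satisfy $\lambda\|f\|^2\le\|f\|_{k_0}^2$.

**Example 2 (Random label noise).** Let $y^\star$ be a clean label, with class frequencies $\pi=Ey^\star$. With probability $q^\star\in(0,1)$, independently of the example, it is replaced by an independent draw from $\pi$. For balanced classes this is the usual symmetric noise. For two balanced classes it is random classification noise with flip probability $q^\star/2$. We measure a predictor by its clean error $\operatorname{err}(h)$, the probability that the class $y^\star$ does not have the strictly largest score. For balanced classes, $(1-q^\star)\operatorname{err}(h)$ is, apart from ties, the excess test error over the clean labels on the training distribution itself.

Long and Servedio (2010) showed that minimizers of the logistic loss can be no better than chance under this noise, even when the clean classes have a margin. We show that large steps remove the obstruction.

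**Theorem 1 (Informal version of the main result).** *Let $\lambda$ be small. Use a periodic schedule in which very large steps carry a fraction $q$ of $\sum_t\eta_t$ and small steps carry the rest. On noisy labels with $Ey=\pi$, iteration (1) minimizes*
$$
F_q(h)=E\Big[\operatorname{lse}(h(x))-\frac{y-q\pi}{1-q}\cdot h(x)\Big].\tag{3}
$$
*In Example 2, $F_{q^\star}$ is the cross-entropy of the clean labels. If these have margin $\gamma$, the clean error falls below $\varepsilon$, with $1/\lambda$ and the number of samples polynomial in $1/\gamma$ and $1/\varepsilon$. On some such problems, all stable schedules have error close to $1/2$.*

**Summary of contributions.** The main contribution is Theorem 2, an oracle inequality for $F_q$ that holds for any number of classes and assumes neither a margin nor a particular noise model. Corollary 3 derives the learning guarantee. Two complementary lower bounds show that the large steps are responsible for it. The peak rate must exceed the stability threshold by a factor $\Omega(1/\gamma)$ (Theorem 4), and the universality of the Gaussian kernel does not rescue small steps in polynomial time (Theorem 5).

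## 2. Related Work

**Large learning rates and generalization.** Li, Wei and Ma (2019) prove a benefit of large initial rates in a two-layer network. For quadratic losses, Nakkiran (2020), Wu et al. (2021), Beugnot et al. (2022) and Luo et al. (2022) compare estimators at equal training loss. Ranade and Sahai (2026) show that one-pass SGD with a large rate generalizes in a spiked regression model where interpolation does not. Our guarantee holds uniformly over margin distributions, and the comparison allows small rates their best stopping time.

**The logistic loss beyond stability.** On separable data, large steps preserve the maximum-margin limit (Wu, Braverman and Lee, 2023) and accelerate optimization (Wu et al., 2024); see Tarmoun et al. (2026) for a finer description. On non-separable data they produce cycles and chaos (Meng et al., 2024). We identify what such oscillations compute on average. The general idea that averaged oscillations yield a modified flow appears in Damian et al. (2023) and Cohen et al. (2025), where the modification controls curvature.

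**Learning with label noise.** Bylander (1994) learns noisy halfspaces with a modified perceptron. The objective (3) is known: it is the unbiased loss of Natarajan et al. (2013), and a form of negative label smoothing (Wei et al., 2022). Patrini et al. (2016) observed that such corrections are linear in the predictor, and van Rooyen et al. (2015) studied the linear loss on its own. These methods change the loss or the update direction. What is new here is that the uncorrected update performs the correction when only its learning rate is changed. Dedicated algorithms remain much more efficient (Chandrasekaran et al., 2024).

## 3. Main Result

### 3.1 Settings and notations

We write $E$ for expectation over a test pair $(x,y)$ and $\mathbb E$ for expectation over the algorithm. The norms of $\mathbb R^K$ and $\mathcal H^K$ are $|\cdot|$ and $\|\cdot\|$. Set $\pi=Ey$ and $\bar h=Eh(x)$. For random vectors, let $\operatorname{Cov}(v,w)=E[(v-Ev)\cdot(w-Ew)]$ and $\operatorname{Var}(v)=\operatorname{Cov}(v,v)$. Fix $\nu\in(0,1/2]$. Except in Appendix C, the letter $C$ denotes constants that depend only on $\nu$.

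**Assumption 1 (Dominant mean).** *We have $Ek(x,x')\ge\nu$, and $\operatorname{Var}f(x)\le\lambda\|f\|^2$ for all $f\in\mathcal H$.*

The top eigenvalue of the kernel operator is then at least $\nu$, and all the others are at most $\lambda$.

**Assumption 2 (Noisy labels).** *Given $x$, each class has probability at least $\nu$.*

This holds in Example 2 when $q^\star\min_i\pi_i\ge\nu$. It implies $K\le1/\nu$.

We call the sum of a set of rates its *mass*.

**Assumption 3 (Learning rates).** *Let $\eta_b\ge3$ and $q\in[0,1)$. The schedule is deterministic, has total mass $S$, and consists of cycles of mass $\tau$. Each cycle has two parts:*

- *a* burst *of mass $q\tau$, whose rates lie in $(0,\eta_b]$, have mean at least $\eta_b/4$, and are first nondecreasing and then nonincreasing;*
- *a* rest *of mass $(1-q)\tau$, whose rates lie in $(0,2]$.*

The burst is empty if $q=0$. Square waves qualify, as do the triangular and cosine shapes of Smith (2017) and Loshchilov and Hutter (2017) when followed by a stretch of small steps.

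The estimator is a typical resting iterate: $\hat h=h_{t+1}$, where $t$ is a rest step drawn with probability proportional to $\eta_t$. By convexity, our upper bounds also hold for the corresponding weighted average of iterates.

### 3.2 The main theorem

**Theorem 2 (The schedule changes the loss).** *Under Assumptions 1–3, suppose that $\lambda\le1/C$, $\lambda S\le\eta_b$ and $\tau\ge\eta_b^2$. For every $u\in\mathcal H^K$ with $|\bar u|\le\eta_b$,*
$$
(1-q)\big(\mathbb EF_q(\hat h)-F_q(u)\big)\le\frac{\|u\|^2}{2S}+C\mathcal E,
$$
*where*
$$
\mathcal E=\operatorname{Var}(u)\Big(\frac1{\sqrt m}+\frac{\sqrt m\log\eta_b}{\eta_b}\Big)+\frac{\eta_b}{m}+\lambda\tau+\frac{\eta_b^2}{\tau}.
$$

The first term is the usual guarantee for gradient flow on $(1-q)F_q$. To make $\mathcal E$ small, take an integer $T\ge C$ and
$$
\eta_b=T^3,\qquad m=T^4,\qquad \tau=T^7,\qquad \lambda\le T^{-8},\qquad T\le\lambda S\le T^3.\tag{4}
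$$
Since $\operatorname{Var}(u)\le\lambda\|u\|^2$, the theorem gives
$$
(1-q)\big(\mathbb EF_q(\hat h)-F_q(u)\big)\le C\big(1+\lambda\|u\|^2\big)\frac{\log T}{T}.\tag{5}
$$

### 3.3 Discussion

**Early stopping.** Bound (5) holds for horizons ranging over a factor $T^2$. It does not depend on stopping at a particular level of the training loss.

**The role of sampling noise.** The correction is a drift, and its size does not depend on $m$. Sampling noise only keeps the iterates away from unstable equilibria during a burst. Some perturbation is needed, because the conclusion fails for exact population gradients on symmetric data (Remark 9).

**Complexity.** The exponents in (4) are large and have not been optimized. The result concerns what a learning rate can do, and (4) is not a practical recommendation.

### 3.4 Sketch of proof for the main result

A large step moves the mean score $\bar h$ by a large amount and changes the rest of the predictor very little. During a burst, the model therefore predicts nearly the same class on all inputs, and that class keeps changing. Orthogonally to the mean embedding, the prediction then drops out of the gradient. What remains is the gradient of the linear function $-\operatorname{Cov}(y,h)$.

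During a rest, SGD descends $F$. A full cycle therefore descends
$$
(1-q)F(h)-q\operatorname{Cov}(y,h)=(1-q)F_q(h).\tag{6}
$$
Appendix A proves this without following the oscillations. It only uses that the mean scores are rarely close to a tie and are of size $O(\eta_b)$.

## 4. Comparison with Small Learning Rates in Classification

### 4.1 Learning with a margin

We say that the clean labels have *margin* $\gamma\in(0,1]$ if, for some $f\in\mathcal H^K$ with $\lambda\|f\|^2\le1$, the score of the clean class almost surely exceeds all the others by $\gamma$. A margin in the unit ball of the RKHS of $k_0$ gives the same margin for the kernel (2), for every $\lambda$.

**Corollary 3 (Large steps cancel label noise).** *Consider Example 2 with margin $\gamma$, under Assumptions 1–3 and the choices (4). If $0\le q^\star-q\le1/T$, then*
$$
\mathbb E\operatorname{err}(\hat h)\le\frac{C\log^3T}{(1-q^\star)\gamma^2\,T}.
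$$

With $\lambda=T^{-8}$, $S=T^9$ and rest rates at least $1$, the run takes $O(T^9)$ steps. If $q^\star$ is unknown, one of the values $q=0,1/T,\dots,1-1/T$ works. For balanced classes it can be selected by the error on noisy validation data.

Random classification noise with *unbalanced* binary classes is also covered. Give each training and test example an independent uniform sign $\xi$, and use the kernel $(1-\lambda)\xi\xi'+\lambda k_0(x,x')$. Exchange the two labels, and the two scores, whenever $\xi=-1$. This maps (1) exactly to SGD with the kernel $1-\lambda+\lambda\xi\xi'k_0(x,x')$, on a balanced problem with the same margin and flip probability. Corollary 3 thus applies to every distribution with a margin for $k_0$.

### 4.2 Failure of small learning rates

We now take two balanced classes and a fixed flip probability $p\in(0,1/2)$. The first result adapts the construction of Long and Servedio to whole SGD trajectories, including unstable ones.

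**Theorem 4 (Large steps are necessary).** *For $\alpha\in(0,1/8]$ there is $c=c(p,\alpha)>0$ such that, for each $\gamma\le c$, some distribution on the unit disc with linear margin $\gamma$ has the following property. Let $k=1-\lambda+\lambda\,x\cdot x'$ with any $\lambda\in(0,1]$. With probability at least $1-24Ne^{-cm}$, simultaneously for all schedules with $0\le\eta_t\le\min\{c/\gamma,\,4/\lambda\}$,*
$$
\min_{t\le N}\operatorname{err}(h_t)\ge\tfrac12-\alpha .
$$
*For full-batch gradient descent on $m$ examples, this holds for all $t$ with probability at least $1-24e^{-cm}$.*

For $\gamma\le c/4$ this includes every stable schedule, even one chosen with hindsight. On the same distribution, and with the same kernel for small $\lambda$, Corollary 3 gives error tending to zero.

The affine kernel cannot represent the conditional log-odds of this problem. A separation persists for a universal kernel.

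**Theorem 5 (Gaussian kernel).** *There is $c=c(p)>0$ such that, for each $\gamma\le c$, some distribution on the disc of radius $2$ with linear margin $\gamma$ has the following property. For the Gaussian kernel of any bandwidth $s\ge2$, any $m\ge1/c$, and any deterministic schedule of small rates with mass $S\le\exp(c\gamma^{-1/4})$, we have $\mathbb E\operatorname{err}(\hat h)\ge c$.*

Here all steps count as rest steps. If $w$ is the unit separator, the function $\frac12(w\cdot x)e^{-|x|^2/2s^2}$ has norm $s/2$ and gives margin $\gamma/4$ with $\lambda=4/s^2$. At bandwidth $s=2T^4$, bursts therefore reach any fixed error in $\operatorname{poly}(1/\gamma)$ steps, while small rates need $\exp(\Omega(\gamma^{-1/4}))$ steps.

## 5. Conclusion

Oscillation along the top eigenvector of a kernel can change the objective being minimized. For the cross-entropy, the share of the schedule spent in large steps is the rate of label noise that is removed. This turns a standard algorithm that fails under random classification noise into one that learns. We have not treated repeated passes over a training set, last iterates, or kernels without a dominant mean. Noise that depends on the input can defeat the mechanism (Remark 9).

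## Overview of the appendix

- Appendix A proves Theorem 2.
- Appendix B proves Corollary 3.
- Appendix C proves Theorems 4 and 5.

## Appendix A. Proof of the main result

### A.1 Definitions

Let $\mu=E\phi(x)$. Then $|\mu(x)|\le1$, $E\mu(x)=\|\mu\|^2\in[\nu,1]$, and $\bar h^i=\langle h^i,\mu\rangle$. Let $\Pi$ project each coordinate orthogonally to $\mu$, so that
$$
\|h\|^2=\|\Pi h\|^2+|\bar h|^2/\|\mu\|^2.\tag{7}
$$
The gradient decomposes as
$$
\nabla F(h)=(E\sigma(h)-\pi)\otimes\mu+\Gamma(h),\qquad\langle\Gamma(h),v\rangle=\operatorname{Cov}(\sigma(h)-y,v).
$$
Since $|\sigma-y|^2\le2$, we have $\|\Gamma(h)\|\le\sqrt{2\lambda}$. Writing $\mathbb E_t$ for expectation given the first $t$ batches,
$$
\mathbb E_t\Pi G_t=\Pi\Gamma(h_t),\qquad\mathbb E_t\|G_t-\nabla F(h_t)\|^2\le2/m.\tag{8}
$$
The mean score $a_t=\bar h_t$ has coordinates summing to zero and satisfies
$$
a_{t+1}=a_t-\eta_tZ_t,\qquad Z_t=\frac1m\sum_l\big(\sigma(h_t(x_l))-y_l\big)\mu(x_l),\qquad|Z_t|\le\sqrt2.
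$$
We measure proximity to a tie by the bounded function
$$
\omega(a)=K\sum_{i<j}\min\{1,\,|a^i-a^j|^{-1}\}.
$$

### A.2 Bursts saturate the softmax

**Lemma 6 (Saturation).** *For all $h,u\in\mathcal H^K$,*
$$
\operatorname{Cov}(\sigma(h),h-u)\ge-\tfrac14\,\omega(\bar h)\operatorname{Var}(u).
$$

*Proof.* For $a,z\in\mathbb R^K$, put $r=\sigma(a)$, $r'=\sigma(z)$ and $\Delta=r'-r$. As $\sum_i\Delta_i=0$,
$$
\Delta\cdot(z-a)=\sum_i\Delta_i\log(r'_i/r_i)=\sum_i\Delta_i^2/L_i,
$$
where $L_i\in(0,1]$ is the logarithmic mean of $r_i$ and $r'_i$.

Let $j$ maximize $a^j$. The logarithmic mean is increasing in each argument. For $i\ne j$ we therefore have
$$
L_i\le\frac{1-r_i}{\log(1/r_i)}\le\frac1{a^j-a^i},
$$
and so $L_i\le\omega(a)/K$. Moreover, $\Delta_j=-\sum_{i\ne j}\Delta_i$ gives $|\Delta|^2\le K\sum_{i\ne j}\Delta_i^2$. It follows that $\Delta\cdot(z-a)\ge|\Delta|^2/\omega(a)$.

Take $a=\bar h$ and $z=h(x)$. Then
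$$
\operatorname{Cov}(\sigma(h),h-u)=E\big[\Delta\cdot(h-\bar h-u+\bar u)\big]\ge E\Big[\frac{|\Delta|^2}{\omega(\bar h)}-|\Delta|\,|u-\bar u|\Big].
$$
Minimizing the integrand over $|\Delta|$ concludes. ∎

**Lemma 7 (Ties are rare).** *In each burst,*
$$
\sum_{t\in\mathrm{burst}}\eta_t\,\mathbb E\omega(a_t)\le C\tau\Big(\frac1{\sqrt m}+\frac{\sqrt m\log\eta_b}{\eta_b}\Big).
$$

*Proof.* Fix $i\ne j$. Given the past, $Z_t^i-Z_t^j$ is a mean of $m$ i.i.d. variables in $[-2,2]$. Their variance is at least
$$
E\big[\mu(x)^2\operatorname{Var}(y^i-y^j\mid x)\big]\ge2\nu^3.
$$
By the Berry–Esseen theorem, the standardized mean is within $C/\sqrt m$ of a standard Gaussian in Kolmogorov distance. Hence, for $r>0$,
$$
\mathbb P\big(|a_{t+1}^i-a_{t+1}^j|\le r\big)\le C\big(r\sqrt m/\eta_t+1/\sqrt m\big).
$$
Use $\min\{1,1/|X|\}=\int_1^\infty\mathbf 1_{|X|\le r}\,r^{-2}dr$, and bound the probability by $1$ for $r>\eta_b$. This gives
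$$
\eta_t\,\mathbb E\omega(a_{t+1})\le C\big(\sqrt m\log\eta_b+\eta_t/\sqrt m\big).
$$
To shift the index, note that
$$
\eta_t\omega(a_t)\le\eta_{t-1}\omega(a_t)+C(\eta_t-\eta_{t-1})_+,
$$
where we read $\eta_{t-1}$ as $0$ at the first step of the burst. The positive increments sum to at most $\eta_b\le\tau/\eta_b$, and the burst has at most $4\tau/\eta_b$ steps. Summing proves the claim. ∎

### A.3 An upper bound on the oscillations

**Lemma 8 (Confinement).** *At all times, $\mathbb E|a_t|^2\le C\eta_b^2$.*

*Proof.* **Restoring drift.** For every $z$, we have $z\cdot\sigma(z)\ge\operatorname{lse}(z)-\log K\ge\max_iz_i-\log K$. For an iterate $h$ with mean $a$, Jensen's inequality and $|\sigma|\le1$ then give
$$
a\cdot(E\sigma(h)-\pi)\ge\max_ia^i-\pi\cdot a-\log K-\sqrt{\operatorname{Var}(h)}.
$$
The coordinates of $a$ sum to zero and $\pi_i\ge\nu$, so
$$
\max_ia^i-\pi\cdot a\ge\nu|a|/\sqrt K\ge\nu^2|a|.
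$$
By (7), $\sqrt{\operatorname{Var}(h)}\le\sqrt\lambda\,(\|\Pi h\|+|a|/\|\mu\|)$. Also, $\mathbb E_tZ_t$ is within $\sqrt{2\lambda}$ of $\|\mu\|^2(E\sigma(h_t)-\pi)$. Set $d=\nu^3/4$ and take $\lambda$ small enough that $3\sqrt\lambda\le d$. We obtain
$$
a_t\cdot\mathbb E_tZ_t\ge3d|a_t|-\log K-\sqrt\lambda\,\|\Pi h_t\|.
$$

Define
$$
A_t=\frac1d\Big(\eta_b+\log K+\sqrt\lambda\max_{j\le t}\|\Pi h_j\|\Big),\qquad D_t=|a_{t+1}|-|a_t|.
$$
We always have $|D_t|\le\sqrt2\,\eta_t$. If $|a_t|\ge A_t$, concavity of the square root gives $D_t\le\eta_t(\eta_b-a_t\cdot Z_t)/|a_t|$, and hence $\mathbb E_tD_t\le-2d\eta_t$.

**Exponential moment.** We use a drift argument in the style of Hajek (1982). Let $\beta=d/(2\eta_b)$ and $V_t=e^{\beta(|a_t|-A_t)}$. Since $A_t$ is nondecreasing, $V_{t+1}\le V_te^{\beta D_t}$. Note that $|\beta D_t|\le1$.

If $V_t\ge1$, then
$$
\mathbb E_te^{\beta D_t}\le1-2d\beta\eta_t+2\beta^2\eta_t^2\le1-d\beta\eta_t.
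$$
If $V_t<1$, we use $e^{\beta D_t}\le1+3\beta\eta_t$. In both cases,
$$
\mathbb E_tV_{t+1}\le(1-d\beta\eta_t)V_t+4\beta\eta_t.
$$
As $V_0\le1$, induction gives $\mathbb EV_t\le4/d$. Therefore $\mathbb E(|a_t|-A_t)_+^2\le2\,\mathbb EV_t/\beta^2\le C\eta_b^2$.

**Bound on $A_t$.** By (8), $\Pi h_t$ is the sum of a drift of norm at most $S\sqrt{2\lambda}$ and a martingale with second moment at most $2\eta_bS/m$. Doob's inequality and $\lambda S\le\eta_b$ give
$$
\lambda\,\mathbb E\max_t\|\Pi h_t\|^2\le4(\lambda S)^2+16\,\eta_b\lambda S/m\le20\,\eta_b^2.
$$
Thus $\mathbb EA_t^2\le C\eta_b^2$, and the lemma follows. ∎

### A.4 Combining bursts and rests

Put $\ell_t=\mathbb E\operatorname{Cov}(y,h_t-u)$ and $\Psi_t=\mathbb E\|h_t-u\|^2$. Consider a cycle whose burst consists of the steps $t_0\le t<t_1$ and whose rest consists of the steps $t_1\le t<t_2$. We will use $2\eta_b\sqrt\lambda\le\lambda\tau+\eta_b^2/\tau\le\mathcal E$.

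**The burst.** By Lemma 6 and (7),
$$
\langle\Pi(h_t-u),\Gamma(h_t)\rangle\ge-\operatorname{Cov}(y,h_t-u)-\tfrac14\omega(a_t)\operatorname{Var}(u)-|a_t-\bar u|\sqrt{2\lambda/\nu}.
$$
Expand the square, and use (8), Lemma 8 and $|\bar u|\le\eta_b$:
$$
\mathbb E\|\Pi(h_{t+1}-u)\|^2\le\mathbb E\|\Pi(h_t-u)\|^2+2\eta_t\ell_t+\tfrac12\eta_t\operatorname{Var}(u)\,\mathbb E\omega(a_t)+C\eta_t\Big(\eta_b\sqrt\lambda+\frac{\eta_b}m\Big).
$$
Sum over the burst and apply Lemma 7. By (7) and Lemma 8, restoring the component along $\mu$ at time $t_1$ costs at most $C\eta_b^2\le C\tau\mathcal E$. Hence
$$
\Psi_{t_1}\le\Psi_{t_0}+2\sum_{\mathrm{burst}}\eta_t\ell_t+C\tau\mathcal E.\tag{9}
$$

**The rest.** This is the standard estimate for smooth SGD. Let $\eta=\eta_t\le2$ and $g=\nabla F(h_t)$. Smoothness and convexity give, respectively,
$$
\mathbb E_tF(h_{t+1})\le F(h_t)-\tfrac\eta2\|g\|^2+\eta/m,
$$
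$$
\mathbb E_t\|h_{t+1}-u\|^2\le\|h_t-u\|^2-2\eta\big(F(h_t)-F(u)\big)+\eta^2\|g\|^2+2\eta^2/m.
$$
Adding $2\eta$ times the first inequality to the second,
$$
\Psi_{t+1}\le\Psi_t-2\eta_t\big(\mathbb EF(h_{t+1})-F(u)\big)+8\eta_t/m.\tag{10}
$$

**The full cycle.** For $t,t'\in[t_0,t_2]$, equations (7) and (8) and Lemma 8 give
$$
|\ell_t-\ell_{t'}|\le\sqrt\lambda\,\|\mathbb Eh_t-\mathbb Eh_{t'}\|\le\sqrt\lambda\big(\tau\sqrt{2\lambda}+C\eta_b\big)\le C\mathcal E.
$$
The two masses are $q\tau$ and $(1-q)\tau$, so
$$
\sum_{\mathrm{burst}}\eta_t\ell_t\le\frac q{1-q}\sum_{\mathrm{rest}}\eta_t\ell_{t+1}+C\tau\mathcal E.
$$
Combining this with (9), (10) and the identity (6),
$$
2\sum_{\mathrm{rest}}\eta_t\big(\mathbb EF_q(h_{t+1})-F_q(u)\big)\le\Psi_{t_0}-\Psi_{t_2}+C\tau\mathcal E.
$$
Sum over the cycles and divide by $2S$. Since $\Psi_0=\|u\|^2$ and the rests have total mass $(1-q)S$, Theorem 2 follows. ∎

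## Appendix B. Classification with a margin

Let $R$ be the cross-entropy for the clean labels, and let $R_\pi(h)=E[\operatorname{lse}(h)-\pi\cdot h]$. Then $0\le R_\pi(h)\le\log K+2E|h|$. Since $E[y\mid x]=(1-q^\star)E[y^\star\mid x]+q^\star\pi$,
$$
(1-q)F_q=(1-q^\star)R+(q^\star-q)R_\pi.\tag{11}
$$

Let $f$ realize the margin. Subtracting the average of its coordinates preserves the margin and does not increase the norm, so assume $\sum_if^i=0$. For $i\ne j$, the difference $f^i-f^j$ has variance at most $2$ and takes each sign with probability at least $\nu$. Chebyshev's inequality gives $|\bar f^i-\bar f^j|\le\sqrt{2/\nu}$. Hence $E|f|\le|\bar f|+1\le C$.

Take $u=\gamma^{-1}(\log T)f$. We may assume $|\bar u|\le T^3$, since otherwise the claimed bound exceeds $1$. We have
$$
R(u)\le K/T,\qquad R_\pi(u)\le C\gamma^{-1}\log T,\qquad\lambda\|u\|^2\le\gamma^{-2}\log^2T.
$$
Equations (5) and (11) now give $(1-q^\star)\,\mathbb ER(\hat h)\le C\log^3T/(\gamma^2T)$. A misclassified point has clean loss at least $\log2$, which proves Corollary 3. ∎

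## Appendix C. Lower bounds

For two classes, write $g=h^1-h^2$, let $y\in\{0,1\}$ indicate the first class, and let $\sigma$ be the scalar sigmoid. Then (1) is logistic SGD on $g$ with rates $2\eta_t$.

### C.1 Proof of Theorem 4

**Construction.** Put $\Delta=\frac12-p$, $r=\alpha\min\{p,\Delta\}/8$ and $\delta=2\gamma/r$. We take $c$ small enough that $\delta\le\Delta/8$. The positive points are
$$
v_1=(1,0),\qquad v_2=(0,1),\qquad v_3=r(-1,2\delta),
$$
with masses $\alpha/2$, $\alpha/2$ and $\frac12-\alpha$. The negative points are their opposites, with the same masses. The direction $(\delta,1)$ separates the classes with margin at least $r\delta/2=\gamma$.

The pair $(x,y)$ takes twelve values. By Hoeffding's inequality, the frequencies in a batch are within $r$ of the true ones in $\ell^1$, except with probability $24e^{-mr^2/72}$. Assume this for every batch used. The rest of the proof is deterministic, so it also covers the repeated use of one batch.

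Write $g_t(x)=b+\theta\cdot x$ and $\rho_t=2\lambda\eta_t\le8$. For $j=1,2$, the update is
$$
\theta_j\leftarrow\theta_j+\rho_t\big(\alpha(\psi_b(\theta_j)-p)+\epsilon_j\big),\qquad\psi_b(z)=\frac{\sigma(b-z)+\sigma(-b-z)}2.\tag{12}
$$
Here $|\epsilon_j|\le2r$ accounts for $\pm v_3$ and for sampling. The function $\psi_b$ is $\frac14$-Lipschitz and $\psi_b(0)=\frac12$. In particular, $z\mapsto z+\rho_t\alpha\psi_b(z)$ is nondecreasing.

**Bounds on $\theta$.** The factor multiplying $\rho_t$ in (12) is always at most $\alpha$, and it is at least $\alpha\Delta/4$ on $[0,2\Delta]$. With $U_t=\sum_{t'<t}\rho_{t'}$, monotonicity and induction give
$$
\min\{\alpha\Delta U_t/4,\ 2\Delta\}\le\theta_j\le\alpha U_t.
$$

Let $A=\max\{4c/\gamma+6,\ 1+\log(2/p)\}$. We show by induction that $\theta_j\le2A$ and $|b|\le A$.

- If $\theta_j\ge A+\log(2/p)$, then $\psi_b(\theta_j)\le p/2$ and $\theta_j$ does not increase. Otherwise it increases by at most $8\alpha\le1$.
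- We have $|\theta\cdot v_3|\le2Ar\le A/2$. If $b\ge A/2+3$, the batch mean of $\sigma(g_t)-y$ is at least $\frac34\sigma(3)-\frac12-r>0$, so $b$ does not increase. The case $b\le-A/2-3$ is symmetric. Each step changes $b$ by at most $2c/\gamma\le A/2-3$, so $|b|\le A$ is preserved.

**Conclusion.** For $c$ small enough, $2\delta A\le\Delta$. Then
$$
2\delta\theta_2\le\min\{2\delta\alpha U_t,\ 4\delta A\}\le\theta_1.
$$
Thus $g_t(v_3)\le g_t(-v_3)$, and one of these two points is misclassified. ∎

**Remark 9 (Two limits of the mechanism).** In the following two cases, the failure extends to all rates $\eta_t\le4/\lambda$, including those of (4).

First, with exact population gradients, symmetry keeps $b=0$. The proof then applies with $A=1+\log(2/p)$.

Second, raise the flip probability at $\pm v_2$ to $p'\in(p,1/2)$, and decrease $r$ if necessary so that $4r\le\alpha(p'-p)$. Monotonicity in (12) preserves $\theta_2\le\theta_1$ and $\theta_1\ge0$, whatever the values of $b$. Again $\theta\cdot v_3\le0$.

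### C.2 Proof of Theorem 5

The argument uses polynomial approximation near the decision boundary, an idea from Daniely, Linial and Shalev-Shwartz (2014). Constants now depend only on $p$.

**Construction.** The clean class is given by the sign of $x_2$. Let $\alpha\le1/4$, to be fixed below.

- With probability $\alpha$, the input is uniform on $\{\pm1\}\times\{\gamma\le|z|\le1\}$.
- Otherwise it is one of four atoms: $\pm(1,\gamma)$, each with conditional probability $1/3$, or $\pm(1,-\gamma)$, each with conditional probability $1/6$.

Call $g$ *accurate* if it classifies the four atoms correctly. Any other $g$ has error at least $1/8$. It suffices to show that the output $\hat g$ is inaccurate with probability bounded below.

Let $w=\phi(1,0)-\phi(-1,0)$, so that $\|w\|^2\le4/s^2$. On the support of the inputs,
$$
w(x)=2x_1e^{-(2+x_2^2)/2s^2}\sinh(s^{-2}).
$$
Consequently,
$$
Ew=0,\qquad|w|\le C/s^2,\qquad E[(y-\tfrac12)w]\ge c_1/s^2,\tag{13}
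$$
where the uniform part contributes zero to the last expectation. The constants $c_1,c_2,c_3$ of this proof do not depend on $\alpha$.

**Short schedules.** Let $S_t=\sum_{t'<t}\eta_{t'}$. The function $g_t$ is a combination of kernel functions whose coefficients have $\ell^1$ norm at most $2S_t$. It is therefore $CS_t/s^2$-Lipschitz on the disc. By (13),
$$
E[(y-\sigma(g_t))w]=E[(y-\tfrac12)w]-E\big[(\sigma(g_t(x))-\sigma(g_t(0)))\,w\big]\ge\frac{c_1}{s^2}-\frac{CS_t}{s^4}.
$$
Suppose that $S\le c_2s^2$, with $c_2$ small. Summing the updates gives $\mathbb E\langle g_t,w\rangle\ge c_1S_t/s^2$, while $\langle g_t,w\rangle\le CS_t/s^2$ always.

If $g_t$ is accurate, both functions $g_t(\pm1,\cdot)$ vanish somewhere in $(-\gamma,\gamma)$. Then
$$
\langle g_t,w\rangle=g_t(1,0)-g_t(-1,0)\le C\gamma S_t/s^2.
$$
For small $\gamma$, each $g_t$ with $t\ge1$ is thus inaccurate with probability at least $c_1/(2C)$.

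**Long schedules.** Suppose that $S>c_2s^2$. By (13), $F(\epsilon s^2w)\le\log2-c_1\epsilon+C\epsilon^2$ for $\epsilon>0$. Summing (10) with this comparator gives
$$
\mathbb EF(\hat g)\le\log2-c_1\epsilon+C(1+1/c_2)\epsilon^2+4/m.
$$
For a small constant $\epsilon$ and $m$ large enough, this is at most $\log2-4c_3$ for some $c_3\in(0,1/8]$. Since $F\ge0$, the event $F(\hat g)\le\log2-2c_3$ has probability at least $2c_3$. Fix $\alpha=c_3$. We show that $\hat g$ is inaccurate on this event.

Let $Q(z)=\hat g(\pm1,z)$, for either sign. The inequality $F(g)\ge pE|g|$ gives
$$
\int_{\gamma\le|z|\le1}|Q(z)|\,dz\le C.
$$
The function $Q$ is entire, and the coefficient bound gives $|Q|\le4S$ in the Bernstein ellipse of parameter $2$. A function analytic and bounded by $M$ there is within $2M2^{-n}$ of a polynomial of degree $n$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2). Hence $Q$ is within $\gamma$ of a polynomial $P$ of degree at most $n=\lceil\log_2(8S/\gamma)\rceil$. By taking $c$ small in the theorem, we can make $\gamma n^4$ smaller than any prescribed constant.

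Markov's inequality states that $\|P'\|_\infty\le n^2\|P\|_\infty$ on $[-1,1]$. Thus $|P|\ge\|P\|_\infty/2$ on an interval of length $1/(2n^2)$, at least half of which lies outside $(-\gamma,\gamma)$. The integral bound yields $\|P\|_\infty\le Cn^2$. A second use of Markov's inequality gives
$$
|Q(\gamma)-Q(-\gamma)|\le C\gamma n^4\le c_3.
$$
If $\hat g$ were accurate, these two values would have opposite signs, so $|\hat g|\le c_3$ at all four atoms. Then
$$
F(\hat g)\ge(1-\alpha)(\log2-c_3/2)>\log2-2c_3,
$$
a contradiction. ∎
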